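# Kurdyka–Łojasiewicz Exponents of Nonconvex Low-Rank Tensor Learning by a Nonsmooth Bertini Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Kurdyka–Łojasiewicz (KL) exponent of low-rank tensor learning with a folded concave penalty on the singular values. The exponent 1/2, which gives linear convergence, is known for spectral models under hypotheses such as strict complementarity or restricted isometry. To remove them, we prove an exact formula for arbitrary definable families of nonsmooth problems. For almost all data, the exponent at each stationary point equals that of a linear tilt of the objective, viewed as a joint function of the variable and the data (exponents below 1/2 being counted as 1/2). We then show that all linear tilts of all folded concave spectral penalties have exponent 1/2. Consequently, for every sampling pattern and almost all observations, tensor completion has exponent 1/2 in the interior of its box constraint, and everywhere after an arbitrarily small generic shift of the box. Logistic regression with generic covariates has exponent 1/2 everywhere, with no shift. In these cases the proximal majorization-minimization (PMM) algorithm converges linearly. The restrictions for completion are necessary: the exponent can be exponentially close to 1 for special data and, on the boundary of the unshifted box, for an open set of data.

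## 1 Introduction

Multidimensional data in imaging and machine learning are often close to tensors of low rank, and penalizing singular values is a standard way to learn them from few samples. Building on the transformed tensor nuclear norm (TTNN) [2], Xia, Ng and Zhang [1] proposed the model

$$
\min_{\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}} H(\mathcal X):=f(\mathcal X)+\beta G(\mathcal X)+\delta_D(\mathcal X),\qquad G(\mathcal X):=\sum_{i=1}^{n_3}\sum_{j=1}^{m}g\big(\sigma_j(\widehat{\mathcal X}^{\langle i\rangle})\big). \tag{1}
$$

Here $\beta>0$, $m=\min\{n_1,n_2\}$ and $D=\{\mathcal X:\|\mathcal X\|_\infty\le c\}$. The matrices $\widehat{\mathcal X}^{\langle i\rangle}$ are the frontal slices obtained after applying an orthogonal matrix $\mathbf U$ to every tube. The penalty $g$ is concave, for instance the minimax concave penalty (MCP) or the smoothly clipped absolute deviation (SCAD). The loss for tensor completion on an index set $\Omega$ is

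$$
f(\mathcal X)=\frac{n_1n_2n_3}{2|\Omega|}\|\mathcal P_\Omega(\mathcal X-\mathcal Y)\|^2, \tag{2}
$$

and the loss for binary classification with labels $y_i\in\{0,1\}$ is

$$
f(\mathcal X)=\frac1n\sum_{i=1}^n\big[\log(1+e^{\langle\mathcal Z_i,\mathcal X\rangle})-y_i\langle\mathcal Z_i,\mathcal X\rangle\big]. \tag{3}
$$

The convergence rate of PMM was expressed in [1] through the KL exponent of $H$. The guaranteed rate is linear for exponent 1/2 and sublinear for larger exponents. Finding the exponent was left open there.

### 1.1 KL Exponents of Low-Rank Models

The link between KL exponents and rates goes back to Attouch and Bolte [3]. For vectors, Li and Pong [5] proved that least squares with SCAD or MCP always has exponent 1/2. However, their argument uses polyhedral structure, which functions of singular values lack. For the nuclear norm, Zhou and So [6] proved an error bound under strict complementarity and showed that it can fail otherwise. Cui et al. [7] and Yu et al. [8] treated further convex spectral models under conditions of the same kind.

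For nonconvex models, Bi et al. [9] and Chen et al. [10] obtained exponent 1/2 for factorized formulations, under assumptions on the sampling operator or on the stationary point. Wang et al. [11] proved linear convergence of nonconvex singular value shrinkage for denoising. Josz and Ouyang [12] derived calculus rules from constant rank and symmetry. These results do not cover all stationary points of (1) for an arbitrary $\Omega$, even when $n_3=1$.

### 1.2 Generic Data

Drusvyatskiy et al. [13] showed that semialgebraic problems $h_1(x)+h_2(F(x)+y)-\langle v,x\rangle$ are nondegenerate for almost all $(v,y)$. However, the tilt $v$ must be generic in the whole space. Noise in (2) tilts only the observed coordinates, and such tilts form a null set. Perturbations of the data alone were studied by Vaiter et al. [14] for convex partly smooth regularizers and by Hu and Ye [15] for least squares over smooth varieties. Sard's theorem also handles unregularized minimizers with zero residual [12, Proposition 3.4].

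### 1.3 The Contribution

We first give an exact formula for the KL exponent under generic data (Theorem 1). It yields a rule for $h_1(x)+h_2(F(x)-y)$ that needs no convexity, no rank condition on $F$ and no constraint qualification. The stationary points need not be isolated.

Second, we prove that the property required by this rule passes from functions of vectors to functions of singular values (Theorem 2).

These two results answer the question of [1]. The exponent of (1) is generically 1/2 for both losses (Theorems 3 and 4), and Theorem 5 shows that the exceptions in the completion result really occur. No assumption is made on the sample size, the true rank or restricted strong convexity.

Section 2 presents the general formula, Section 3 treats model (1), and Section 4 gives the consequences for PMM. Section 5 concludes. All proofs are in the appendices.

### 1.4 Preliminaries

Table 1 lists the notation. Subdifferentials are those of [18].

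**Table 1. Notation**

| Notation | Description |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\sigma(X)$ | Vector of singular values of $X$ |
| $\widehat\partial,\ \partial,\ \partial^\infty$ | Regular, limiting and horizon subdifferentials |
| $\delta_D$ | Function equal to $0$ on $D$ and $+\infty$ elsewhere |
| $\Phi_y,\ S_y$ | The function $\Phi(\cdot,y)$ and the fiber $\{a:(a,y)\in S\}$ |

Objective functions are proper and lower semicontinuous (lsc). A point $\bar x$ is stationary for $\varphi$ if $0\in\partial\varphi(\bar x)$.

**Definition 1.** A function $\varphi$ has *exponent* $\theta\in(0,1)$ at $\bar x\in\operatorname{dom}\varphi$ if there are $C,\epsilon>0$ such that

$$
\varphi(x)-\varphi(\bar x)\le C\|v\|^{1/\theta}\quad\text{whenever }\|x-\bar x\|<\epsilon,\ \ \varphi(x)<\varphi(\bar x)+\epsilon,\ \ v\in\partial\varphi(x). \tag{4}
$$

We write $\theta(\varphi,\bar x)$ for the infimum of such $\theta\in[1/2,1)$, with value 1 if there is none.

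Only small $v$ matter in (4). Hence an exponent implies all larger ones, and every exponent holds at a nonstationary point. By passing to limits, it suffices to check (4) for $v\in\widehat\partial\varphi(x)$.

**Definition 2.** A function $\varphi$ belongs to the class $\mathscr T$ if, for every $w$, the tilt $\varphi-\langle w,\cdot\rangle$ has exponent 1/2 at every point of its domain.

*Definable* refers to a fixed o-minimal structure that contains the exponential function. It includes all semialgebraic functions and the losses (2) and (3). A definable set with empty interior is called *thin*. We use the following standard facts [19].

- **(O1)** First-order formulas preserve definability, so subdifferentials of definable functions have definable graphs. Closures and finite unions of thin sets are thin, and thin sets are Lebesgue null.
- **(O2)** A definable family of nonempty sets has a definable selection.
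- **(O3)** A definable map on an open set is $C^2$ outside a closed thin set. A definable function of one variable is $C^2$, and constant or strictly monotone, on each of finitely many open intervals that cover its domain up to a finite set. The number of intervals is uniformly bounded in a definable family.
- **(O4)** Outside a thin set of $y\in\mathbb R^p$, a thin subset of $\mathbb R^p\times\mathbb R$ is a finite union of graphs of definable functions on open sets.

## 2 KL Exponent for Generic Data

Consider an objective $\Phi(x,y)$ with variable $x\in\mathbb R^d$ and data $y\in\mathbb R^p$. Restricting a function to a slice can worsen its exponent. For example, $(x^2-y)^2$ has exponent 1/2, while its slice $y=0$ has exponent 3/4. The main theorem identifies the exponent on almost every slice.

**Theorem 1.** *Let $\Phi:\mathbb R^d\times\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be lsc and definable. For almost every $y$, each stationary point $\bar x$ of $\Phi_y$ admits a unique $\bar w$ with $(0,\bar w)\in\partial\Phi(\bar x,y)$. With $\Psi(x,y'):=\Phi(x,y')-\langle\bar w,y'\rangle$, the following hold.*

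*(i) There are $C,\epsilon>0$ such that, whenever $\|x-\bar x\|<\epsilon$, $|\Phi_y(x)-\Phi_y(\bar x)|<\epsilon$ and $v\in\partial\Phi_y(x)$, some $w$ satisfies*

$$
(v,w)\in\partial\Phi(x,y),\qquad \|w-\bar w\|\le C\|v\|. \tag{5}
$$

*(ii) If $\Psi$ has exponent $\theta$ at $(\bar x,y)$, then $\Phi_y$ has exponent $\theta$ at $\bar x$.*

*(iii) $\theta(\Phi_y,\bar x)=\theta(\Psi,(\bar x,y))$.*

*All assertions except possibly (iii) hold outside a thin set of $y$.*

The proof is given in Appendix B.

**Remark 1.** The idea of bounding derivatives in generic parameters by derivatives in the variables comes from singularity theory. It underlies Teissier's idealistic Bertini theorem [16] and Thom's $a_f$ condition, whose o-minimal version is due to Loi [17]. Inequality (5) is a nonsmooth relative of these results.

For composite problems, the substitution $u=F(x)-y'$ separates $\Psi$ into a function of $x$ and a function of $u$.

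**Corollary 1.** *Let $h_1,h_2$ be lsc and definable, let $F$ be $C^1$ and definable, and put $\Phi_y(x)=h_1(x)+h_2(F(x)-y)$. For almost every $y$ and every stationary point $\bar x$ of $\Phi_y$,*

$$
\theta(\Phi_y,\bar x)=\max\Big\{\theta\big(h_1-\langle\bar w,F(\cdot)\rangle,\ \bar x\big),\ \ \theta\big(h_2+\langle\bar w,\cdot\rangle,\ F(\bar x)-y\big)\Big\}. \tag{6}
$$

*If $F$ is linear and $h_1,h_2\in\mathscr T$, then $\Phi_y$ has exponent 1/2 on its whole domain for all $y$ outside a thin set.*

Generic data alone do not force exponent 1/2, as $x_1^4+(x_2-y)^2$ shows. Formula (6) says that they remove the degeneracy caused by coupling the two terms, and leave the degeneracy of the separate terms unchanged.

## 3 KL Exponent of the Nonconvex Tensor Model

We fix a real orthogonal $\mathbf U$ and make the following assumption.

**Assumption 1.** The function $g:[0,\infty)\to[0,\infty)$ is definable, continuous, concave and nondecreasing, with $g(0)=0$.

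This covers MCP, SCAD, the logarithmic and capped penalties, $g(x)=x^q$ with $0<q<1$, and the TTNN itself.

### 3.1 Spectral Regularization

**Theorem 2.** *Let $\varphi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be lsc and invariant under signed permutations. If $\varphi\in\mathscr T$, then $\varphi\circ\sigma\in\mathscr T$ on $\mathbb R^{n_1\times n_2}$. In particular, $\beta G\in\mathscr T$ under Assumption 1.*

The proof is in Appendix C. Transfer results for convex spectral functions were obtained in [7]. Theorem 2 needs no convexity and allows repeated and zero singular values.

### 3.2 Tensor Completion

We treat the more general loss

$$
f(\mathcal X)=\sum_{i=1}^n\ell\big(\langle\mathcal Z_i,\mathcal X\rangle-y_i\big),\qquad y\in\mathbb R^n. \tag{7}
$$

Here $\ell$ is continuous and definable, and $\mathbb R$ splits into finitely many intervals on each of which $\ell$ is concave or quadratic. This includes (2), the Huber and quantile losses, and folded concave losses for robust completion.

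**Theorem 3.** *Let Assumption 1 hold and let $f$ be given by (7), with arbitrary $\mathcal Z_1,\dots,\mathcal Z_n$.*

*(i) For $y$ outside a thin set, $f+\beta G$ has exponent 1/2 everywhere. Hence $H$ has exponent 1/2 at every $\mathcal X$ with $\|\mathcal X\|_\infty<c$.*

*(ii) For $(y,\mathcal B)$ outside a thin set, $f+\beta G+\delta_{\mathcal B+D}$ has exponent 1/2 at every point of $\mathcal B+D$.*

The proof is in Appendix C. Thus (i) holds with probability one whenever the observations contain noise with a density, however small. The random shift $\mathcal B$ in (ii) can also be arbitrarily small.

**Remark 2.** The thin sets depend on $\mathbf U$, $g$ and $\beta$. Tuning over a finite grid is therefore covered. A learned transform is covered when the data have a density conditionally on $\mathbf U$, for example when $\mathbf U$ comes from an independent sample. Nothing is claimed for an arbitrary dependence of $\mathbf U$ on $y$.

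### 3.3 Logistic Regression for Binary Classification

The labels in (3) are discrete, so the covariates must supply the genericity. Two of them suffice.

**Theorem 4.** *Let $f$ be given by (3) with $n\ge2$, and let $G$ be any continuous definable function. Fix the labels and $\mathcal Z_3,\dots,\mathcal Z_n$. For $(\mathcal Z_1,\mathcal Z_2)$ outside a thin set, $H$ has exponent 1/2 at every point of $D$ and has finitely many stationary points. Near each stationary point $\bar{\mathcal X}$,*

$$
\|\mathcal X-\bar{\mathcal X}\|\le C\operatorname{dist}(0,\partial H(\mathcal X)). \tag{8}
$$

The proof is in Appendix D. There are finitely many label vectors, so the conclusion holds almost surely when the covariates have a joint density, however the labels are generated.

### 3.4 Worst-Case Exponent

**Theorem 5.** *Let $g$ be MCP or SCAD with parameters $\lambda,\gamma$, and let $c>2\gamma\lambda$. For $k\ge1$, take $(n_1,n_2,n_3)=(3k+3,\,6k+8,\,4)$ and let $\mathbf U$ be the discrete cosine transform. There is an index set $\Omega$ such that $H$, with loss (2), has a local minimizer $\bar{\mathcal X}$ with*

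$$
\theta(H,\bar{\mathcal X})\ge1-2^{-k}
$$

*in each of the following situations:*

*(i) for some $\mathcal Y$, with $\|\bar{\mathcal X}\|_\infty<c$;*

*(ii) for all $\mathcal Y$ in a nonempty open set, with $\|\bar{\mathcal X}\|_\infty=c$.*

The proof is in Appendix E. It encodes repeated squaring by point-line incidences in the manner of von Staudt. Exponentially poor error bounds are familiar in semidefinite programming [22, 23].

Part (i) shows that the vector result of [5] does not extend to singular values. Part (ii) shows that the shift in Theorem 3(ii) cannot be omitted.

## 4 Optimization Algorithm

### 4.1 PMM Algorithm

Let $f$ be (2) or (3), and let $L$ be a Lipschitz constant of $\nabla f$. As in [1], the algorithm requires a little more of $g$.

**Assumption 2.** We have $\kappa:=g'(0+)<\infty$, and $g(x)+\mu x^2/2$ is convex on $[0,\infty)$ for some $\mu>0$.

Write $G=\kappa\|\cdot\|_{\rm TTNN}-S$, where $\|\mathcal X\|_{\rm TTNN}=\sum_{i,j}\sigma_j(\widehat{\mathcal X}^{\langle i\rangle})$. Both $s(x)=\kappa|x|-g(|x|)$ and $\mu x^2/2-s(x)$ are even and convex. By [24], $S$ and $\frac\mu2\|\cdot\|^2-S$ are convex, so $S$ has a $\mu$-Lipschitz gradient. Put

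$$
Q_j(\mathcal X)=\langle\nabla f(\mathcal X^j)-\beta\nabla S(\mathcal X^j),\mathcal X\rangle+\frac\rho2\|\mathcal X-\mathcal X^j\|^2+\beta\kappa\|\mathcal X\|_{\rm TTNN}+\delta_D(\mathcal X).
$$

Starting from a feasible point, the inexact PMM algorithm of [1] chooses any $\mathcal X^{j+1}$ with

$$
\operatorname{dist}(0,\partial Q_j(\mathcal X^{j+1}))\le\xi\rho\|\mathcal X^{j+1}-\mathcal X^j\|, \tag{9}
$$

where $\xi\in(0,1/2)$ and $\rho>L/(1-2\xi)$. For the shifted model, $D$ is replaced by $\mathcal B+D$.

### 4.2 Convergence Analysis

**Theorem 6.** *Let Assumptions 1 and 2 hold.*

*(i) For data outside the thin sets of Theorems 3 and 4, every PMM sequence converges $R$-linearly to a stationary point in each of three cases: logistic regression, completion with the shifted box, and completion with a limit in the interior of $D$.*

*(ii) In both situations of Theorem 5 there is $c_0>0$ with the following property. For every small $\epsilon>0$, PMM started at a suitable point within $O(\epsilon)$ of $\bar{\mathcal X}$ stays at distance at least $\epsilon$ from all stationary points for at least $c_0\epsilon^{2-2^k}$ iterations.*

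The proof is in Appendix F. Part (i) holds for every starting point. Its constants may depend on the data and on the sequence.

## 5 Concluding Remarks

We have shown that, for almost all data, the KL exponent of a definable composite problem is determined by its two terms separately. For nonconvex low-rank tensor learning this gives exponent 1/2 and linear convergence of PMM, with no hypothesis on the sampling pattern. Special data, or an active unshifted box, can make the exponent exponentially close to 1.

Two questions remain. One is to bound the constant in (4) in terms of the dimensions and the noise level under random sampling. The other is to treat a transform learned from the same noisy observations.

## Appendix A. Auxiliary Lemmas

**Lemma 1.** *Let $\varphi$ be lsc and definable, and let $z,\zeta$ be definable maps on an open set, with $z(s)\in\operatorname{dom}\varphi$. If $\zeta(s)\in\partial\varphi(z(s))$ for all $s$, then $\nabla(\varphi\circ z)=(Dz)^T\zeta$ outside a thin set. If $\zeta(s)\in\partial^\infty\varphi(z(s))$ for all $s$, then $(Dz)^T\zeta=0$ outside a thin set.*

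**Proof.** We use the projection formula of Bolte et al. [20, Proposition 4 and Lemma 8]. It partitions $\operatorname{dom}\varphi$ into finitely many definable $C^1$ manifolds on which $\varphi$ is $C^1$. On each of them, the tangential part of every limiting subgradient is the Riemannian gradient, and the tangential part of every horizon subgradient is zero. Outside a thin set, $z$ is $C^1$ and maps a neighborhood into a single manifold. The columns of $Dz$ are then tangent to it, and both formulas follow. ∎

**Lemma 2.** *Let $S\subset\mathbb R^q\times\mathbb R^p$ be definable. For $y$ outside a thin set, $(a,y)\in\operatorname{cl}S$ implies $a\in\operatorname{cl}(S_y)$.*

**Proof.** Otherwise (O2) and (O3) give continuous $a(y)$ and $r(y)>0$ on an open ball such that $(a(y),y)\in\operatorname{cl}S$ and $\operatorname{dist}(a(y),S_y)\ge r(y)$. The open set $\{(a,y):\|a-a(y)\|<r(y)\}$ then misses $S$ but meets its closure, which is impossible. ∎

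**Lemma 3.**

*(i) Exponents are preserved by $C^1$ diffeomorphisms of the variables.*

*(ii) If $\varphi_i$ has exponent $\theta$ at $\bar x_i$ for $i=1,2$, then so does $\varphi_1(x_1)+\varphi_2(x_2)$ at $(\bar x_1,\bar x_2)$. The converse holds at stationary points.*

*(iii) Let $\varphi$ be continuous on a closed, possibly unbounded, interval and $+\infty$ outside it. If the interval splits into finitely many intervals on which $\varphi$ is concave or quadratic, then $\varphi\in\mathscr T$.*

**Proof.** Part (i) follows from the chain rule [18, Exercise 10.7].

For (ii), the subdifferential of the sum is $\partial\varphi_1\times\partial\varphi_2$ [18, Proposition 10.5]. If $x$ is near $\bar x$ and the sum is at most slightly above its value at $\bar x$, lower semicontinuity forces each $\varphi_i(x_i)$ to be near $\varphi_i(\bar x_i)$. We may then add the two inequalities (4). For the converse, fix one block at $\bar x_i$ and use its zero subgradient.

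For (iii), tilts of $\varphi$ have the same form, so it suffices to consider $q(t)=\varphi(\bar x\pm t)-\varphi(\bar x)$ for small $t>0$. If $q'(0+)$ is nonzero, possibly infinite, then the subgradients of $q$ stay away from zero. If $q'(0+)=0$, then either $q$ is concave and $q\le0$, or $q(t)=bt^2=q'(t)^2/(4b)$ with $b>0$. In each case (4) holds with $\theta=1/2$. ∎

## Appendix B. Proof of Theorem 1 and Corollary 1

The following lemma is the main step.

**Lemma 4.** *Let $\Phi$ be lsc and definable, and let $\psi$ be a definable $C^1$ function on an open subset of $\mathbb R^p$. For every $y$ in that set outside a thin set, and every $R>0$, there is $\epsilon>0$ such that*

$$
\epsilon\|w-\nabla\psi(y)\|\le\|v\|\quad\text{whenever }\|x\|\le R,\ \ |\Phi(x,y)-\psi(y)|<\epsilon,\ \ (v,w)\in\partial\Phi(x,y).
$$

**Proof.** The set of $y$ where the claim fails is definable. Suppose that it contains a bounded open box $O$. Select a failing radius $R(y)$ definably. After shrinking $O$ this function is bounded, so one radius $R$ fails for all $y\in O$.

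By (O2), there are definable maps $x,v,w$ of $(s,y)\in(0,1)\times O$ with $\|x\|\le R$, $(v,w)\in\partial\Phi(x,y)$ and

$$
|\Delta(s,y)|<s,\qquad \|v\|<s\|w-\nabla\psi(y)\|,\qquad\text{where }\Delta(s,y):=\Phi(x(s,y),y)-\psi(y). \tag{10}
$$

We first reparametrize so that $\Delta$ no longer depends on $y$. By (O3), on some interval $(0,s_0(y))$ the function $\Delta(\cdot,y)$ is either zero, or continuous and strictly monotone with constant sign. Choose $s_0$ definably, and shrink $O$ so that the sign $\iota\in\{0,1,-1\}$ is the same for all $y$.

If $\iota=0$, put $t=s$. Otherwise put $t=|\Delta(s,y)|$. In both cases $s\mapsto t$ is an increasing homeomorphism from $(0,s_0(y))$ onto an interval $(0,t_0(y))$. Shrinking $O$ again, we have $t_0(y)\ge t_0>0$. We now regard $s,x,v,w$ as definable maps of $(t,y)\in(0,t_0)\times O$. They satisfy

$$
\Phi(x(t,y),y)=\psi(y)+\iota t,\qquad \lim_{t\to0}s(t,y)=0.
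$$

Apply Lemma 1 to $(t,y)\mapsto(x(t,y),y)$ and take the derivative in $y$. Outside a thin set $E$,

$$
\nabla\psi(y)=(D_yx)^Tv+w.
$$

By (10) we have $w\ne\nabla\psi(y)$, and therefore $\|D_yx(t,y)\|\ge1/s(t,y)$ outside $E$. Fubini's theorem gives $t_j\to0$ such that each set $\{y:(t_j,y)\in E\}$ is null. Hence

$$
\|D_yx(t_j,y)\|\to\infty\quad\text{for almost every }y\in O. \tag{11}
$$

On the other hand, restrict a coordinate of $x(t,\cdot)$ to a segment of $O$ parallel to a coordinate axis. It is bounded by $R$ and monotone on each of at most $N$ intervals, where $N$ is independent of $t$ and of the segment by (O3). The absolute value of its derivative therefore has integral at most $2RN$. Integrating over the other coordinates gives

$$
\sup_j\int_O\|D_yx(t_j,y)\|\,dy<\infty .
$$

By Fatou's lemma, this contradicts (11). ∎

We now prove Theorem 1.

**Step 1. Lifting subgradients.** The set of $y$ for which $(0,w)\in\partial^\infty\Phi(x,y)$ for some $x$ and some $w\ne0$ is thin. Otherwise we could select $x(y),w(y)$ on a ball, and Lemma 1 applied to $y\mapsto(x(y),y)$ would give $w(y)=0$ somewhere. For all remaining $y$, the partial subdifferentiation rule [18, Corollary 10.11] yields

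$$
\partial\Phi_y(x)\subset\{v:(v,w)\in\partial\Phi(x,y)\text{ for some }w\}. \tag{12}
$$

**Step 2. Critical values.** Let

$$
\Gamma=\{(y,r):\ r=\Phi(x,y)\text{ and }(0,w)\in\partial\Phi(x,y)\text{ for some }x,w\}.
$$

If $\Gamma$ contained a ball, we could select $x(y,r)$ and $w(y,r)$ on it. Differentiating $\Phi(x(y,r),y)=r$ in $r$ by Lemma 1 would give $1=0$. So $\Gamma$ is thin.

By (O3) and (O4), outside a thin set of $y$ it is covered by the graphs of finitely many definable $C^2$ functions $\psi_k$ on open sets. After removing another thin set, each Hessian $\nabla^2\psi_k$ has locally constant rank.

**Step 3. Parts (i) and (ii).** Discard the thin sets above and those of Lemma 4 for all $\psi_k$. Let $\bar x$ be stationary for $\Phi_y$. By (12), $(0,\bar w)\in\partial\Phi(\bar x,y)$ for some $\bar w$. Hence $\Phi(\bar x,y)=\psi(y)$ for some $\psi=\psi_k$.

Lemma 4 with $v=0$ forces $\bar w=\nabla\psi(y)$, which proves uniqueness. Lemma 4 and (12) then give (i).

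For $x,v,w$ as in (i), the vector $(v,w-\bar w)$ lies in $\partial\Psi(x,y)$ and has norm at most $(1+C)\|v\|$. Since $\Psi(x,y)-\Psi(\bar x,y)=\Phi_y(x)-\Phi_y(\bar x)$, part (ii) follows.

**Step 4. Part (iii).** It remains to prove the converse of (ii) for rational $\theta\in[1/2,1)$. For $\psi=\psi_k$, put $\Delta(x,y')=\Phi(x,y')-\psi(y')$ and define

$$
\begin{aligned}
S'&=\{(x,s,y'):|\Delta|<s,\ \ \|v\|<s\|w-\nabla\psi(y')\|\text{ for some }(v,w)\in\partial\Phi(x,y')\},\\
S^\theta&=\{(x,s,y'):|\Delta|<s,\ \ \|v\|^{1/\theta}<s\Delta\text{ for some }v\in\partial\Phi_{y'}(x)\}.
\end{aligned}
$$

Discard the countably many thin sets that Lemma 2 assigns to these sets.

Let $\bar x$ and $\psi$ be as in Step 3, and suppose that $\Phi_y$ has exponent $\theta$ at $\bar x$. Then $(\bar x,0)\notin\operatorname{cl}(S^\theta_y)$. Also $(\bar x,0)\notin\operatorname{cl}(S'_y)$ by Lemma 4. By Lemma 2, $(\bar x,0,y)$ lies outside the closures of both $S'$ and $S^\theta$.

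Note that $(v,w)\in\widehat\partial\Phi(x,y')$ implies $v\in\partial\Phi_{y'}(x)$. Hence there is $s>0$ such that

$$
\|w-\nabla\psi(y')\|\le\|v\|/s,\qquad \Delta(x,y')\le\|v\|^{1/\theta}/s \tag{13}
$$

for all $(x,y')$ near $(\bar x,y)$ with $|\Delta|<s$ and all $(v,w)\in\widehat\partial\Phi(x,y')$.

Put $\chi(y')=\psi(y')-\psi(y)-\langle\bar w,y'-y\rangle$. The map $\nabla\chi$ vanishes at $y$ and has constant rank near $y$. By the rank theorem, its zero set is locally a connected $C^1$ manifold $M$, and $\operatorname{dist}(y',M)\le C\|\nabla\chi(y')\|$. Both $\chi$ and $\nabla\chi$ vanish on $M$, so Taylor's formula gives $|\chi|\le C\|\nabla\chi\|^2$ near $y$. Together with (13),

$$
\Psi(x,y')-\Psi(\bar x,y)=\Delta(x,y')+\chi(y')\le\frac{\|v\|^{1/\theta}}s+C\Big(\|w-\bar w\|+\frac{\|v\|}s\Big)^2 .
$$

Since $1/\theta\le2$, the right side is at most $C'\|(v,w-\bar w)\|^{1/\theta}$ when this norm is at most 1. By lower semicontinuity, $|\Delta|<s$ holds at all points tested in (4) once $\epsilon$ is small. Thus $\Psi$ has exponent $\theta$ at $(\bar x,y)$. ∎

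**Proof of Corollary 1.** The map $(x,y')\mapsto(x,u)=(x,F(x)-y')$ is a $C^1$ diffeomorphism. In these coordinates,

$$
\Psi=\big[h_1(x)-\langle\bar w,F(x)\rangle\big]+\big[h_2(u)+\langle\bar w,u\rangle\big],
$$

and $(\bar x,F(\bar x)-y)$ is a stationary point. Lemma 3(i), (ii) and Theorem 1(iii) give (6). If $F$ is linear, the two brackets are tilts of $h_1$ and $h_2$, and Theorem 1(ii) gives the last assertion. ∎

## Appendix C. Proof of Theorems 2 and 3

We first show that the diagonal entries of a nearly diagonal matrix with prescribed singular values lie, to second order, in a fixed finite set.

**Lemma 5.** *Fix $W\in\mathbb R^{n_1\times n_2}$ and put $E=\{0,\pm\sigma_1(W),\dots,\pm\sigma_m(W)\}$. Let $\delta>0$ be such that distinct points of $E$ are at least $\delta$ apart. Suppose that $M=P^TWQ$ with $P,Q$ orthogonal, and $\|M-\operatorname{Diag}(v)\|\le\epsilon$. Then there is $w\in E^m$ with*

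$$
|v_j-w_j|\le2\epsilon,\qquad |M_{jj}-w_j|\le4\epsilon^2/\delta,\qquad j=1,\dots,m.
$$

**Proof.** The symmetric matrix $\widetilde M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$ has its spectrum in $E$. Let $\nu$ be its spectral measure at the unit vector $e=(e_j,e_j)/\sqrt2$. The mean of $\nu$ is $M_{jj}$, and its variance is $\|\widetilde Me-M_{jj}e\|^2\le\epsilon^2$.

Let $w_j$ be a point of $E$ nearest to $M_{jj}$. Then $|M_{jj}-w_j|\le\epsilon$, which gives the first bound. For every $a\in E$,

$$
|a-w_j|\le|a-w_j|^2/\delta\le4|a-M_{jj}|^2/\delta .
$$

Integrating against $\nu$ gives the second bound. ∎

**Proof of Theorem 2.** Suppose that $\Theta=\varphi\circ\sigma-\langle W,\cdot\rangle$ does not have exponent 1/2 at $\bar X$. Then there are $X_k\to\bar X$ with $\Theta(X_k)\to\Theta(\bar X)$, and $V_k\in\partial(\varphi\circ\sigma)(X_k)$, such that

$$
\Theta(X_k)-\Theta(\bar X)>k\epsilon_k^2,\qquad\epsilon_k:=\|V_k-W\|\to0. \tag{14}
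$$

By [21, Theorem 7.1], there are orthogonal $P_k,Q_k$ and $v_k\in\partial\varphi(\sigma(X_k))$ with

$$
X_k=P_k\operatorname{Diag}(\sigma(X_k))Q_k^T,\qquad V_k=P_k\operatorname{Diag}(v_k)Q_k^T .
$$

Apply Lemma 5 to $M_k=P_k^TWQ_k$. Since $E^m$ is finite, we may pass to a subsequence on which the resulting vector $w$ is constant. Put $\varphi_w=\varphi-\langle w,\cdot\rangle$. From $\langle W,X_k\rangle=\sum_j(M_k)_{jj}\sigma_j(X_k)$ we obtain

$$
\Theta(X_k)=\varphi_w(\sigma(X_k))+O(\epsilon_k^2).
$$

As $\varphi(\sigma(X_k))\to\varphi(\sigma(\bar X))$, letting $k\to\infty$ gives $\Theta(\bar X)=\varphi_w(\sigma(\bar X))$.

Now $v_k-w\in\partial\varphi_w(\sigma(X_k))$ has norm at most $2\sqrt m\,\epsilon_k$, and $\varphi_w$ has exponent 1/2 at $\sigma(\bar X)$. Therefore $\Theta(X_k)-\Theta(\bar X)\le C\epsilon_k^2$ for large $k$, contradicting (14).

By Lemma 3(ii) and (iii), $\varphi(x)=\beta\sum_jg(|x_j|)$ belongs to $\mathscr T$. After an orthogonal change of variables, $\beta G$ is a separable sum of copies of $\varphi\circ\sigma$. Hence $\beta G\in\mathscr T$. ∎

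**Proof of Theorem 3.** Apply Corollary 1 with $h_1=\beta G$. For (i), take $F(\mathcal X)=(\langle\mathcal Z_i,\mathcal X\rangle)_i$ and $h_2(u)=\sum_i\ell(u_i)$. For (ii), take the data to be $(y,\mathcal B)$, with

$$
F(\mathcal X)=\big((\langle\mathcal Z_i,\mathcal X\rangle)_i,\ \mathcal X\big),\qquad h_2(u,\mathcal V)=\sum_i\ell(u_i)+\delta_D(\mathcal V).
$$

In both cases $h_2\in\mathscr T$ by Lemma 3(ii) and (iii). ∎

## Appendix D. Proof of Theorem 4

Write $x$ for $\mathcal X$, and put $z_i=(2y_i-1)\mathcal Z_i$ and $\ell(u)=n^{-1}\log(1+e^{-u})$. Then $H=\Phi_z$ with $z=(z_1,z_2)$ and

$$
\Phi(x,z)=\ell(\langle z_1,x\rangle)+\ell(\langle z_2,x\rangle)+R(x),
$$

where $R$ collects the remaining terms. Every $(v,w)\in\partial\Phi(x,z)$ satisfies

$$
w=(T_1(x),T_2(x)),\qquad T_i(x):=\ell'(\langle z_i,x\rangle)\,x .
$$

With $u=\langle z_i,x\rangle$ and $d=n_1n_2n_3$,

$$
\det DT_i(x)=\ell'(u)^{d-1}\big(\ell'(u)+u\ell''(u)\big).
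$$

Since $\ell'\neq0$, this vanishes only at the unique root $u_0>1$ of $u=1+e^{-u}$.

**Step 1.** We claim that the set of $z$ admitting a stationary point with $\langle z_1,x\rangle=\langle z_2,x\rangle=u_0$ is thin. Otherwise, select such a point $x(z)$ on a ball. On a smaller ball, $\psi(z)=\Phi(x(z),z)$ is $C^2$ and Lemma 1 gives

$$
\nabla_{z_1}\psi=\nabla_{z_2}\psi=\ell'(u_0)\,x(z).
$$

So $\psi$ is locally invariant under translations by $(e,-e)$. The same is then true of its gradient, and hence of $x(z)$. It follows that $\langle z_1+e,x(z)\rangle=u_0$ for all small $e$. This forces $x(z)=0$ and $u_0=0$, a contradiction.

**Step 2.** Take $z$ outside this set and outside the thin set of Theorem 1. At a stationary point $\bar x$, some $DT_i(\bar x)$ is invertible. Since $H$ is continuous on $D$, inequality (5) gives

$$
\|x-\bar x\|\le C\|T_i(x)-T_i(\bar x)\|\le C'\|v\|
$$

for all $x$ near $\bar x$ and all $v\in\partial H(x)$. This is (8). The stationary set is therefore discrete. It is also compact, and hence finite.

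**Step 3.** Suppose that exponent 1/2 fails at $\bar x$. By (O2) there are definable $x(s)$ and $v(s)\in\partial H(x(s))$ such that, with $\Delta(s)=H(x(s))-H(\bar x)$,

$$
\|x(s)-\bar x\|<s,\qquad 0<\Delta(s)<s,\qquad\|v(s)\|^2<s\Delta(s).
$$

By (O3) and Lemma 1, for small $s$ the norm $\|v(s)\|$ is nondecreasing, each coordinate of $x(s)$ is $C^1$ and monotone, and $\Delta'=\langle v,x'\rangle$. Using (8),

$$
\Delta(s)=\int_0^s\langle v,x'\rangle\le\|v(s)\|\,\|x(s)-\bar x\|_1\le C\|v(s)\|^2<Cs\,\Delta(s).
$$

This is impossible for small $s$. ∎

## Appendix E. Proof of Theorem 5

We use three facts: $0<g(x)\le\lambda x$ for $x>0$, $g$ is constant on $[\gamma\lambda,\infty)$, and the first row of $\mathbf U$ is $(1,1,1,1)/2$.

**Step 1. A rank-three pattern.** Take parameters $u=(u_{i1},\dots,u_{i8})_{i\le k}$ and set $u_{k+1,1}=0$. Let $A(u)$ be the $n_1\times3$ matrix whose rows are those of $I_3$, followed by

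$$
\mathbf p_i=(1,u_{i2},u_{i3}),\qquad \mathbf q_i=(1,1,u_{i4}),\qquad \mathbf r_i=(1,u_{i5},u_{i6})\qquad(i\le k).
$$

Let $B(u)$ be the $3\times(3k+5)$ matrix whose columns are those of $I_3$, followed by

$$
\mathbf d=(0,1,-1),\quad \mathbf a_i=(u_{i1},0,-1)\ \ (i\le k+1),\quad \mathbf b_i=(u_{i7},-1,0),\ \ \mathbf c_i=(0,u_{i8},-1)\ \ (i\le k).
$$

Put $M(u)=A(u)B(u)$. Its first three columns form $A(u)$, and its first three rows form $B(u)$. Let $J$ consist of the positions in these rows and columns that hold constants, together with the positions of the following $8k$ entries:

$$
\begin{aligned}
&\mathbf p_i\!\cdot\!\mathbf d=u_{i2}-u_{i3},&&\mathbf p_i\!\cdot\!\mathbf a_i=u_{i1}-u_{i3},\\
&\mathbf p_i\!\cdot\!\mathbf b_i=u_{i7}-u_{i2},&&\mathbf q_i\!\cdot\!\mathbf a_i=u_{i1}-u_{i4},\\
&\mathbf q_i\!\cdot\!\mathbf c_i=u_{i8}-u_{i4},&&\mathbf r_i\!\cdot\!\mathbf b_i=u_{i7}-u_{i5},\\
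&\mathbf r_i\!\cdot\!\mathbf c_i=u_{i5}u_{i8}-u_{i6},\qquad&&\mathbf r_i\!\cdot\!\mathbf a_{i+1}=u_{i+1,1}-u_{i6}.
\end{aligned} \tag{15}
$$

These entries all vanish exactly when $u_{ij}=u_{i1}$ for $j\ne6$ and $u_{i+1,1}=u_{i6}=u_{i1}^2$ for all $i$. As $u_{k+1,1}=0$, this means $u=0$.

A matrix of rank at most three that agrees with $M(0)$ on $J$ has leading block $I_3$. It is therefore the product of its first three columns and its first three rows, so it equals some $M(u)$. By (15), it equals $M(0)$.

Now define $u(t)$ by $u_{ij}=t^{2^{i-1}}$ for $j\ne6$ and $u_{i6}=t^{2^i}$. All entries in (15) vanish except $\mathbf r_k\cdot\mathbf a_{k+1}=-t^{2^k}$. Resetting this entry to zero gives a matrix $M_t$ that agrees with $M(0)$ on $J$. For small $t>0$,

$$
\operatorname{rank}M_t\le4,\qquad\sigma_4(M_t)\le t^{2^k},\qquad t\le\|M_t-M(0)\|=O(t). \tag{16}
$$

**Step 2. The tensor.** The entries of $M(0)$ lie in $\{0,\pm1\}$. Append $n_1$ zero columns to obtain an $n_1\times n_2$ matrix $N$. Fix $\tau\in(2\gamma\lambda,c]$, let $\Omega=J\times\{1,2,3,4\}$, and define $\bar{\mathcal X}$ tube by tube.

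- For $(i,j)\in J$, the tube is a vector in $\{\pm\tau\}^4$ with sum $2\tau N_{ij}$.
- For $(i,j)\notin J$, the tube is $\mathbf U^T(\tau N_{ij},\eta,\eta,\eta)^T$. Here $\eta=\tau/2$ on the diagonal of the appended block, and $\eta=0$ elsewhere.

All unobserved entries have absolute value at most $\sqrt3\,\tau/2<\tau$. The first transformed slice is $\tau N$, which has rank three and $\sigma_3\ge\tau$. Each other transformed slice contains $(\tau/2)I_{n_1}$, so all its singular values exceed $\gamma\lambda$. Consequently, near $\bar{\mathcal X}$,

$$
G(\mathcal X)=G(\bar{\mathcal X})+\sum_{j\ge4}g\big(\sigma_j(\widehat{\mathcal X}^{\langle1\rangle})\big). \tag{17}
$$

For (i), take $\tau<c$ and $\mathcal Y=\bar{\mathcal X}$. For (ii), take $\tau=c$ and any $\mathcal Y$ with $\mathcal Y_\omega/\bar{\mathcal X}_\omega>1$ for all $\omega\in\Omega$. In both cases the minimizers of $f$ over $D$ are exactly the feasible tensors that agree with $\bar{\mathcal X}$ on $\Omega$. By (17), $\bar{\mathcal X}$ is a local minimizer of $H$.

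Moreover, any nearby $\mathcal X$ with $H(\mathcal X)\le H(\bar{\mathcal X})$ agrees with $\bar{\mathcal X}$ on $\Omega$ and has a first transformed slice of rank at most three. By Step 1, the first $3k+5$ columns of that slice equal $\tau M(0)$.

**Step 3. The exponent.** Obtain $\mathcal X(t)$ from $\bar{\mathcal X}$ by replacing $\tau M(0)$ with $\tau M_t$ in the first transformed slice. The observed tubes are unchanged, and $\mathcal X(t)\in D$ for small $t$. By (16), (17) and Step 2,

$$
H(\mathcal X(t))-H(\bar{\mathcal X})\le\beta\lambda\tau\,t^{2^k},\qquad \operatorname{dist}\big(\mathcal X(t),\{H\le H(\bar{\mathcal X})\}\big)\ge\tau t. \tag{18}
$$

A standard consequence of Ekeland's principle [12, Fact 2.5] is that exponent $\theta$ at $\bar{\mathcal X}$ implies

$$
\operatorname{dist}\big(\mathcal X,\{H\le H(\bar{\mathcal X})\}\big)\le C\big(H(\mathcal X)-H(\bar{\mathcal X})\big)_+^{1-\theta}
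$$

near $\bar{\mathcal X}$. Letting $t\to0$ in (18) gives $2^k(1-\theta)\le1$. ∎

## Appendix F. Proof of Theorem 6

Put $d_j=\|\mathcal X^{j+1}-\mathcal X^j\|$. We recall two estimates from [1]. The descent lemma and the convexity of $S$ give

$$
H(\mathcal X^{j+1})-H(\mathcal X^j)\le Q_j(\mathcal X^{j+1})-Q_j(\mathcal X^j)+\frac{L-\rho}2d_j^2 .
$$

By (9) and the convexity of $Q_j$, the difference of the $Q_j$ values is at most $\xi\rho d_j^2$. Also, $\partial H(\mathcal X^{j+1})$ is a translate of $\partial Q_j(\mathcal X^{j+1})$ by a tensor of norm at most $(L+\beta\mu+\rho)d_j$. Hence

$$
H(\mathcal X^{j+1})+ad_j^2\le H(\mathcal X^j),\qquad\operatorname{dist}(0,\partial H(\mathcal X^{j+1}))\le bd_j, \tag{19}
$$

with $a=((1-2\xi)\rho-L)/2>0$ and $b=L+\beta\mu+(1+\xi)\rho$.

The function $H$ is definable, hence KL [20], and it is continuous on its compact domain. By [4, Theorem 2.9], a sequence satisfying (19) converges to a stationary point $\mathcal X^\infty$.

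**(i)** In each of the three cases, $H$ has exponent 1/2 at $\mathcal X^\infty$. Put $e_j=H(\mathcal X^j)-H(\mathcal X^\infty)\ge0$. For large $j$, (4) and (19) give

$$
e_{j+1}\le Cb^2d_j^2\le\frac{Cb^2}a(e_j-e_{j+1}).
$$

So $e_j$ decays geometrically. The same holds for $d_j\le\sqrt{e_j/a}$, and hence for $\|\mathcal X^j-\mathcal X^\infty\|\le\sum_{i\ge j}d_i$.

**(ii)** The function $H$ has finitely many critical values [20, Corollary 9], so all stationary points near $\bar{\mathcal X}$ have value $H(\bar{\mathcal X})$. Take $\mathcal X^0=\mathcal X(t)$ with $\tau t=2\epsilon$. By (18), $\mathcal X^0$ is at distance at least $2\epsilon$ from every stationary point when $\epsilon$ is small. Let $T$ be the first index with $\|\mathcal X^T-\mathcal X^0\|>\epsilon$.

Since $\bar{\mathcal X}$ is stationary, $Q_j$ has a subgradient at $\bar{\mathcal X}$ of norm at most $(L+\beta\mu+\rho)\|\mathcal X^j-\bar{\mathcal X}\|$. The strong convexity of $Q_j$ and (9) give

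$$
\rho\|\mathcal X^{j+1}-\bar{\mathcal X}\|\le\xi\rho d_j+(L+\beta\mu+\rho)\|\mathcal X^j-\bar{\mathcal X}\|.
$$

As $\xi<1/2$, this implies $\|\mathcal X^{j+1}-\bar{\mathcal X}\|\le C\|\mathcal X^j-\bar{\mathcal X}\|$. Thus $\mathcal X^T$ is within $O(\epsilon)$ of the local minimizer $\bar{\mathcal X}$, and so $H(\mathcal X^T)\ge H(\bar{\mathcal X})$. By the Cauchy–Schwarz inequality, (18) and (19),

$$
\epsilon^2\le T\sum_{j<T}d_j^2\le\frac{T\beta\lambda\tau}{a}\Big(\frac{2\epsilon}\tau\Big)^{2^k}.
$$

Hence $T\ge c_0\epsilon^{2-2^k}$. ∎
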